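\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}

\title{\LARGE \bf A Short Convergence Proof for Stochastic NEAR-DGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of agents that minimize a sum of strongly convex
functions by alternating consensus rounds with noisy gradient steps.
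Iakovidou and Wei showed that this method, stochastic NEAR-DGD, approaches a
neighborhood of the solution at a linear rate, with a noise term inversely
proportional to the number of agents. We give a short proof of their theorem,
with the same steplength range and constants. It compares the gradient map at
the current iterate with its value at two points: the origin, which consensus
does not move, and the solution, which the averaged gradient step does not
move. The first comparison replaces the longest part of the original analysis
by two lines. The argument covers every consensus schedule at once and reduces
the network error term by at least a factor equal to the number of agents.
\end{abstract}

\section{INTRODUCTION}

Suppose that $n$ agents, linked by a connected graph, wish to solve
\begin{equation}
\label{eq:prob}
  \min_{x\in\R^p} f(x)=\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i:\R^p\to\R$ is known only to agent $i$. In distributed gradient
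descent (DGD) \cite{nedic,yuan} and in diffusion \cite{chen}, each agent
combines local gradient steps with averaging over its neighbors. The NEAR-DGD
method \cite{near} allows any number of averaging rounds between two gradient
steps.

Iakovidou and Wei \cite{iw} analyzed NEAR-DGD with stochastic gradients. Their
main result \cite[Theorem III.8]{iw} bounds the mean squared error of the
average iterate. Its steplength range does not depend on the graph, and its
rate is set by the average curvature of the $f_i$ and not the worst one. The
proof passes through seven preparatory statements. Most of the effort goes
into bounding the iterates, which are measured from the vector $\bu^\star$ of
local minimizers. Consensus moves $\bu^\star$. Therefore, after an analysis of
centralized stochastic gradient descent (SGD), one has to absorb this
displacement by a tuned Young inequality, sum the resulting series, and
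convert back to a bound on the norm. The sequel \cite{snear} keeps this
reference point.

Other analyses lead to different statements. Choi, Kim and Yun \cite{choi}
treat exact gradients under weaker convexity assumptions, using coupled
recursions for the optimality and consensus errors. For a fixed number of
rounds, their steplength is restricted by the graph. Larsson and Michelusi
\cite{larsson} prove contraction to a fixed point of the whole iteration and
then estimate its distance to the solution. Versini, Mangold and Dieuleveut
\cite{versini} study the stationary distribution under additional regularity.
These works give finer information for small steplengths. However, the
contraction rate in \cite{larsson,versini} uses a strong convexity constant
common to all agents, so it does not directly yield the theorem of \cite{iw}.

In this note, we measure the iterates from the origin. A consensus round
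cannot increase the norm, so the network drops out of the boundedness
argument, and each second moment is at most a convex combination of the
previous one and a constant. We need no analysis of centralized SGD, no fixed
point of the whole iteration and no recursion for the consensus error. The
local minimizers enter only when we check that our constant is at most that of
\cite{iw}.

The ingredients have precedents. The plan of bounding the iterates and then
treating their average as an inexact gradient method is that of
\cite{yuan,near,iw}, and our second step is this standard argument (see also
\cite[Section 4]{choi}). Gradient steps are treated as contractions in
\cite{chen,larsson}. Hendrickx and Rabbat \cite{hendrickx} use invariant balls
around the origin for deterministic DGD in open networks. Our contribution is
to observe that a mean-square invariant ball takes two lines to establish and
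is enough for all the convergence theorems of \cite{iw}.

Notation and assumptions follow. Section~\ref{sec:algo} recalls the method,
Section~\ref{sec:anal} contains the proofs, and Section~\ref{sec:final}
concludes.

\subsection{Notation}

A boldface vector $\mathbf{v}=[v_1,\dots,v_n]\in\R^{np}$ stacks one vector per
agent, and $\bar v=\mathcal{M}_n\mathbf{v}=\frac1n\sum_i v_i$ is its average.
The subscript $k$ counts iterations, and norms are Euclidean. We write $1_n$
for the all-ones vector and
$\nabla\mathbf{f}(\bx)=[\nabla f_1(x_1),\dots,\nabla f_n(x_n)]$.

\subsection{Assumptions}

\begin{assum}
\label{as:f}
\textbf{(Local objectives)} For every $i$, the function $f_i$ is
$\mu_i$-strongly convex and $\nabla f_i$ is $L_i$-Lipschitz, where
$0<\mu_i\le L_i$.
\end{assum}

Put $\mu=\min_i\mu_i$ and $L=\max_iL_i$, and let $\bar\mu$ and $\bar L$ be the
averages of the $\mu_i$ and the $L_i$. Let $x^\star$ solve \eqref{eq:prob},
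and let $u_i^\star$ minimize $f_i$.

\begin{assum}
\label{as:noise}
\textbf{(Gradient errors)} At iteration $k$, agent $i$ holds a point $x_{i,k}$
and observes $g_{i,k}=\nabla f_i(x_{i,k})+\varepsilon_{i,k}$, where
\begin{gather*}
  \E[\varepsilon_{i,k}\mid\bx_k]=0,\qquad
  \E\|\varepsilon_{i,k}\|^2\le\sigma^2,\\
  \E\langle\varepsilon_{i,k},\varepsilon_{j,k}\rangle=0\quad(i\ne j).
\end{gather*}
\end{assum}

It follows that
\begin{equation}
\label{eq:var}
  \E\|\beps_k\|^2\le n\sigma^2,\qquad
  \E\|\bar\varepsilon_k\|^2\le\sigma^2/n.
\end{equation}
Unbiasedness given all the agents' iterates and the absence of correlation
between agents are left implicit in \cite{iw}, but both are used in Lemma
III.7 there. They hold for unbiased estimates computed from fresh independent
samples. We show after Theorem~\ref{thm:main} that the condition on
correlations cannot be omitted.

\section{Algorithm}
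\label{sec:algo}

\begin{assum}
\label{as:w}
\textbf{(Averaging weights)} The matrix $\bW\in\R^{n\times n}$ is symmetric
and doubly stochastic, with positive entries exactly on the diagonal and on
the edges of the graph.
\end{assum}

Let $\bZ=\bW\otimes I_p$. Given $\by_0\in\R^{np}$ and integers $t(k)\ge0$,
stochastic NEAR-DGD computes
\begin{equation}
\label{eq:alg}
  \bx_k=\bZ^{t(k)}\by_k,\qquad \by_{k+1}=\bx_k-\alpha\mathbf{g}_k .
\end{equation}
The schedules $t(k)=t$ and $t(k)=k$ are called NEAR-DGD$^t$ and NEAR-DGD$^+$.
As in \cite{iw}, the steplength satisfies
\begin{equation}
\label{eq:step}
  0<\alpha\le\min_i\frac{2}{\mu_i+L_i}.
\end{equation}

The matrix $\bW$ fixes $1_n$ and acts on its orthogonal complement with norm
$\beta<1$, the second largest singular value. Hence, for $\bx=\bZ^t\by$ with
$t\ge0$ (and $\beta^0=1$),
\begin{equation}
\label{eq:mix}
  \bar x=\bar y,\quad \|\bx\|\le\|\by\|,\quad
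  \|\bx-1_n\otimes\bar x\|\le\beta^t\|\by\|.
\end{equation}

\section{Convergence Analysis}
\label{sec:anal}

Assumptions~\ref{as:f}, \ref{as:noise} and \ref{as:w} and condition
\eqref{eq:step} are in force throughout this section.

\subsection{Preliminaries}

We start with a classical fact about the gradient maps
$T_i(x)=x-\alpha\nabla f_i(x)$.

\begin{lem}
\label{lem:contr}
\textbf{(Gradient steps contract)} Each $T_i$ is $(1-\alpha\mu_i)$-Lipschitz.
Consequently, the stacked map $\bT(\bx)=\bx-\alpha\nabla\mathbf{f}(\bx)$ is
$(1-\alpha\mu)$-Lipschitz, and the averaged map $\bar T=\frac1n\sum_iT_i$ is
$(1-\alpha\bar\mu)$-Lipschitz.
\end{lem}
\begin{proof}
Let $d=x-x'$, $h=\nabla f_i(x)-\nabla f_i(x')$ and $m=(\mu_i+L_i)/2$. Under
Assumption~\ref{as:f}, \cite[Theorem 2.1.12]{nesterov} states that
\[
  (\mu_i+L_i)\langle h,d\rangle\ge\mu_iL_i\|d\|^2+\|h\|^2 .
\]
Completing the square gives $\|h-md\|\le(m-\mu_i)\|d\|$. Since $\alpha m\le1$,
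\begin{align*}
  \|d-\alpha h\|&\le(1-\alpha m)\|d\|+\alpha\|h-md\|\\
  &\le(1-\alpha\mu_i)\|d\|.\qedhere
\end{align*}
\end{proof}

Our argument produces the constants $q=1-\alpha\bar\mu$ and
\[
  R^2=\max\Big\{\|\by_0\|^2,\
  \frac{\|\nabla\mathbf{f}(\mathbf{0})\|^2}{\mu^2}
  +\frac{n\alpha\sigma^2}{\mu}\Big\}.
\]
The results of \cite{iw} are instead expressed through
\begin{gather*}
  \bar\gamma=\frac{\bar\mu\bar L}{\bar\mu+\bar L},\qquad
  \nu=2\alpha\min_i\frac{\mu_iL_i}{\mu_i+L_i},\\
  D^2=2\|\by_0-\bu^\star\|^2+\Big(2+\frac{8}{\nu^3}\Big)\|\bu^\star\|^2
  +\frac{2n\alpha^2\sigma^2}{\nu^2}.
\end{gather*}
The next lemma serves only to translate between the two.

\begin{lem}
\label{lem:const}
\textbf{(Comparison of constants)} We have $q^2\le1-2\alpha\bar\gamma$ and
$R\le D$.
\end{lem}
\begin{proof}
Condition \eqref{eq:step} gives $\alpha(\bar\mu+\bar L)\le2$, so
\[
  1-2\alpha\bar\gamma-q^2
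  =\alpha\bar\mu^2\Big(\frac{2}{\bar\mu+\bar L}-\alpha\Big)\ge0 .
\]
It also gives $\alpha(\mu+L)\le2$ and
$\nu\le4\mu_iL_i/(\mu_i+L_i)^2\le1$. As $\nu\le2\alpha\mu$, we get
$\alpha/\mu\le2\alpha^2/\nu^2$ and
\[
  \frac{L^2}{\mu^2}\le\Big(\frac4\nu-1\Big)^2
  =1+\frac{8-8(1-\nu)^2}{\nu^3}\le2+\frac{8}{\nu^3}.
\]
Now use $\|\nabla\mathbf{f}(\mathbf{0})\|\le L\|\bu^\star\|$ and
$\|\by_0\|^2\le2\|\by_0-\bu^\star\|^2+2\|\bu^\star\|^2$.
\end{proof}

\subsection{Main Results}

Write $e_k=\E\|\bar x_k-x^\star\|^2$. For $\psi>0$, set
\[
  c_1=(1+\psi)(1-2\alpha\bar\gamma),\qquad
  c_2^2=\alpha^2(1+\psi^{-1})L^2D^2 .
\]
The restriction $\psi<2\alpha\bar\gamma/(1-2\alpha\bar\gamma)$ of \cite{iw}
says that $c_1<1$. Thus \eqref{eq:main} below is exactly
\cite[Theorem III.8]{iw}.

\begin{thm}
\label{thm:main}
\textbf{(Error of the average iterate)} For every schedule, every $\psi>0$ and
every $k\ge0$, we have $\E\|\by_k\|^2\le R^2$ and
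\begin{equation}
\label{eq:rec}
\begin{split}
  e_{k+1}\le{}&(1+\psi)q^2e_k\\
  &+\frac{\alpha^2}{n}
  \Big((1+\psi^{-1})L^2R^2\beta^{2t(k)}+\sigma^2\Big).
\end{split}
\end{equation}
In particular, if $t(k)=t$ and $c_1<1$, then
\begin{equation}
\label{eq:main}
  e_k\le c_1^k\|\bar x_0-x^\star\|^2+\frac{c_2^2\beta^{2t}}{1-c_1}
  +\frac{\alpha^2\sigma^2}{n(1-c_1)} .
\end{equation}
\end{thm}

\begin{proof}
By \eqref{eq:alg} and \eqref{eq:mix},
\begin{align*}
  \by_{k+1}&=\bT(\bx_k)-\alpha\beps_k,\\
  \bar x_{k+1}-x^\star&=\big(\mathcal{M}_n\bT(\bx_k)-x^\star\big)
  -\alpha\bar\varepsilon_k .
\end{align*}
In each line, the first term is a function of $\bx_k$ and the second has mean
zero given $\bx_k$. Their second moments therefore add. The noise terms are
bounded in \eqref{eq:var}, and we estimate the two first terms in turn.

\emph{Comparison with the origin.} Lemma~\ref{lem:contr}, together with
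$\bT(\mathbf{0})=-\alpha\nabla\mathbf{f}(\mathbf{0})$ and
$\|\bx_k\|\le\|\by_k\|$, gives
\[
  \|\bT(\bx_k)\|\le(1-\alpha\mu)\|\by_k\|
  +\alpha\mu\,\frac{\|\nabla\mathbf{f}(\mathbf{0})\|}{\mu}.
\]
Since $0<\alpha\mu\le1$, the right side is a convex combination. Using the
convexity of the square and adding $n\alpha^2\sigma^2$, we obtain
\[
  \E\|\by_{k+1}\|^2\le(1-\alpha\mu)\,\E\|\by_k\|^2+\alpha\mu R^2 .
\]
Hence $\E\|\by_k\|^2\le R^2$ by induction. This also shows that all the
moments involved are finite.

\emph{Comparison with the solution.} The difference
$\bar T(\bar x_k)-\mathcal{M}_n\bT(\bx_k)$ equals
$\frac\alpha n\sum_i(\nabla f_i(x_{i,k})-\nabla f_i(\bar x_k))$. By
Cauchy--Schwarz, its norm is at most
$\alpha L\|\bx_k-1_n\otimes\bar x_k\|/\sqrt n$. Since
$\bar T(x^\star)=x^\star$, Lemma~\ref{lem:contr} and \eqref{eq:mix} give
\[
  \|\mathcal{M}_n\bT(\bx_k)-x^\star\|
  \le q\|\bar x_k-x^\star\|+\frac{\alpha L\beta^{t(k)}}{\sqrt n}\|\by_k\| .
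\]
Square this using $(a+b)^2\le(1+\psi)a^2+(1+\psi^{-1})b^2$, take expectations
and add $\alpha^2\sigma^2/n$. The result is \eqref{eq:rec}.

By Lemma~\ref{lem:const}, inequality \eqref{eq:rec} implies
\begin{equation}
\label{eq:rec2}
  e_{k+1}\le c_1e_k+c_2^2\beta^{2t(k)}+\alpha^2\sigma^2/n .
\end{equation}
Iterating with $t(k)=t$ proves \eqref{eq:main}.
\end{proof}

Iterating \eqref{eq:rec} itself shows that \eqref{eq:main} remains true with
$R^2/n$ in place of $D^2$ and $q^2$ in place of $1-2\alpha\bar\gamma$. The
network term thus shrinks by a factor of at least $n$. Moreover, $R$ stays
bounded as $\alpha\to0$, whereas $D^2$ grows like $\alpha^{-3}$ unless
$\bu^\star=\mathbf{0}$.

To see why correlations must be excluded, take $p=1$, $f_i(x)=x^2/2$,
$\bW=\frac1n1_n1_n^T$, $t=1$, $\by_0=\mathbf{0}$ and $\alpha=\psi=1/2$. Give
all agents the same error, equal to $\pm\sigma$ with equal probabilities. Then
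$e_1=\sigma^2/4$, while the right side of \eqref{eq:main} is $\sigma^2/n$. The
bound fails for $n\ge5$.

The remaining convergence results of \cite{iw} follow quickly. Combined with
\eqref{eq:main} and $R\le D$, the next statement gives
\cite[Corollary III.9]{iw}.

\begin{cor}
\textbf{(Error at each agent)} For every schedule and all $i$ and $k$,
\begin{align*}
  \E\|x_{i,k}-x^\star\|^2&\le2e_k+2\beta^{2t(k)}R^2,\\
  \E\|y_{i,k}-x^\star\|^2&\le2e_k+2R^2 .
\end{align*}
\end{cor}
\begin{proof}
Applying \eqref{eq:mix} with $t=t(k)$ and with $t=0$ gives
$\|x_{i,k}-\bar x_k\|\le\beta^{t(k)}\|\by_k\|$ and
$\|y_{i,k}-\bar x_k\|\le\|\by_k\|$. Conclude with
$\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and $\E\|\by_k\|^2\le R^2$.
\end{proof}

Because Theorem~\ref{thm:main} allows any schedule, it also yields
\cite[Theorems III.10 and III.11]{iw}. The induction below is the one used
there.

\begin{thm}
\textbf{(Growing number of consensus rounds)} Let $t(k)=k$ and $c_1<1$, and
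set
\[
  C=\max\Big\{e_0,\frac{2c_2^2}{1-c_1}\Big\},\qquad
  \theta=\max\Big\{\beta^2,\frac{1+c_1}{2}\Big\}.
\]
Then, for all $k\ge0$,
\[
  e_k\le C\theta^k+s,\qquad\text{where }s=\frac{\alpha^2\sigma^2}{n(1-c_1)} .
\]
In particular, $\limsup_{k\to\infty}e_k\le s$.
\end{thm}
\begin{proof}
We have $e_0-s\le C$. If $e_k-s\le C\theta^k$, then \eqref{eq:rec2} gives
\begin{align*}
  e_{k+1}-s&\le c_1(e_k-s)+c_2^2\beta^{2k}\\
  &\le\Big(c_1+\frac{1-c_1}{2}\Big)C\theta^k\le C\theta^{k+1}.
\end{align*}
The last claim holds because $\theta<1$.
\end{proof}

\section{Conclusion}
\label{sec:final}

We derived the convergence theorems of \cite{iw} from two applications of the
contraction property of a gradient step. At the origin, this property bounds
the iterates independently of the network. At the solution, it gives the rate
and the $1/n$ noise reduction. The proof covers the full steplength range,
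unequal local curvatures and arbitrary consensus schedules, and its constants
are never worse than the original ones.

\end{document}
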